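\documentclass{article}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mprob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\thetahat}{\widehat{\theta}}
\newcommand{\sigmahat}{\widehat{\sigma}}
\newcommand{\shat}{\widehat{s}}
\newcommand{\loss}{\widetilde{\mathcal{L}}}

\begin{document}

\begin{center}
{\bf\LARGE Node-private community estimation by private PCA:\\[4pt]
An elementary proof of privacy and utility}\\
\vspace*{.25in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We revisit the main theorem of Marchis, D'souza, Fl\'{i}dr, and Loh (2026), which states that private PCA with a linear programming score is node-private and consistent in the two-community stochastic block model. We give a short proof from first principles, for the same algorithm and the full range of parameters. Privacy holds because, on every graph, the score stays uniformly close to a constant. This observation also repairs a gap in the original argument. For utility, we compare the sampled vector directly with the true community vector. No empirical eigenvector appears, so no perturbation theory is needed, and a crude moment estimate replaces the sharp spectral norm bound for random graphs. The resulting error bound is somewhat stronger than the original one.
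\end{abstract}

\section{Introduction}

Node differential privacy asks that the output of an algorithm on a network reveal little about all the connections of any one individual. This is a demanding requirement in community estimation, where the output includes a label for that individual. Marchis, D'souza, Fl\'{i}dr, and Loh~\cite{MDFL} recently proposed several node-private estimators for the stochastic block model (SBM). Their main theorem \cite[Theorem 1]{MDFL} concerns an estimator with pure privacy, which draws a unit vector from an exponential mechanism and clusters its coordinates.

The utility proof in \cite{MDFL} passes from the sampled vector to the leading eigenvector of one random matrix, then to that of a second random matrix, and finally to a population eigenvector. It relies on the spectral norm theorem and the $k$-means lemma of \cite{LeiRin15}, Weyl's inequalities, two applications of the Davis--Kahan theorem, comparisons between subspace distances, and a spherical cap estimate quoted from \cite{ChaEtal13}. In this paper, we prove the theorem without invoking any of these results.

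\subsection{Main contributions}

The simplification comes from two observations. First, the constraints of the linear program already confine the score to an interval of length $2D^2$, where $D$ is the degree parameter. This gives privacy of the sampling step without relating the linear programs of neighboring graphs. The sensitivity bound used for that purpose in \cite{MDFL} does not hold in general (cf.\ Remark~\ref{RemGap}).

Second, on typical inputs the mechanism is driven by a matrix $M=\lambda uu^T+R$, where $u$ is the normalized vector of true labels and $R$ is a symmetric error term. For a unit vector $v$ at angle $\phi$ to $u$, we have
\begin{equation*}
u^TMu-v^TMv=\lambda\sin^2\phi+(u-v)^TR(u+v),\qquad \|u-v\|_2\|u+v\|_2=2\sin\phi.
\end{equation*}
These identities handle the graph noise and the sampling noise in a single step. They also make the final error \emph{quadratic} in $\|R\|_2/\lambda$, whereas the bound in \cite{MDFL} is linear in this ratio. With $d$ the scale of the expected degree, it therefore suffices to show $\|A-\E A\|_2\le d^{3/4}$ for the adjacency matrix $A$, in place of the sharp $O(\sqrt d)$. The weaker bound takes one paragraph.

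\subsection{Related work}

The exponential mechanism is due to \cite{McSTal07} and was applied to PCA in \cite{ChaEtal13}. Extending a score beyond bounded-degree graphs by linear programming goes back to \cite{KasEtal13, BorEtal15}. The algorithm studied here, together with Lemma~\ref{LemLP}(b), is from \cite{MDFL}, and we know of no other proof of its guarantee. Likelihood-based estimators that need only $\epsilon\asymp\log n$ were given in \cite{KloZad26}, with exponential runtime, and in \cite{MKLZ}, with polynomial runtime on typical inputs. These are stronger results about different algorithms, and their proofs use peeling arguments and, in \cite{MKLZ}, semidefinite programming certificates.

The techniques we combine all have precedents. That the privacy of an exponential mechanism depends on the score only up to data-dependent constants is emphasized in \cite{DonEtal20}. Bounding a failure probability by comparison with the mass of a small cap follows \cite{McSTal07, ChaEtal13}, as does the proof in \cite{MDFL}. Replacing perturbation theory by the curvature of the population objective is an idea we take from Vu and Lei~\cite{VuLei13}, and \cite{MKLZ} similarly compare a sampled labeling with the truth rather than with the empirical optimum. Our moment estimate is the simplest case of the trace method \cite{Wig55, FurKom81}, and our rounding step is a one-dimensional version of the argument for \cite[Lemma 5.3]{LeiRin15}. Each of these steps is proved below in the form we need.

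\subsection{Organization}

Section~\ref{SecBackground} specifies the model and the notion of privacy. Section~\ref{SecPPCA} describes the algorithm, proves that it is private, and states the theorem. Section~\ref{SecDiscussion} contains closing comments. The utility proof is given in full in Appendix~\ref{AppProofs}.

\subsection{Notation}

For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$ are the spectral norm, the Frobenius norm, and the largest absolute row sum. The all-ones vector is $\one$, and $J_n=\one\one^T$. The uniform probability measure on the unit sphere of $\real^n$ is $\mu$. The point of $[a,b]$ nearest to $x$ is $[x]_a^b$, and $\mathrm{Lap}(b)$ is the distribution with density $e^{-|x|/b}/(2b)$. Statements involving $\precsim$ or $O(\cdot)$ hold for large $n$, with constants depending only on the fixed parameters $B_0$ and $\gamma$ introduced below.

\section{Background and problem setup}
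\label{SecBackground}

Our setting is that of \cite{MDFL} with two communities.

\subsection{Stochastic block models}

\begin{definition}[SBM]
Let $\theta\in\{1,2\}^n$ have communities $C_j=\{i:\theta_i=j\}$ of size $n/2$, and let $B\in(0,1]^{2\times2}$ be symmetric. Then $A\sim SBM(n,2,B,\theta)$ means that $A$ is symmetric with zero diagonal, and that the entries $A_{ij}\sim\mathrm{Ber}(B_{\theta_i\theta_j})$, $i<j$, are independent.
\end{definition}

The following combines Assumptions 1 and 2 of \cite{MDFL}:

\begin{assumption}
\label{AssSBM}
We have $B=a_nB_0$, with $B_0$ fixed and $a_n=o(1)$. The entries satisfy $p:=B_{11}=B_{22}>B_{12}=:q$, and $d:=np\ge50\log n$.
\end{assumption}

Let $u$ be the unit vector equal to $1/\sqrt n$ on $C_1$ and to $-1/\sqrt n$ on $C_2$, so that $u^T\one=0$. Set $\sigma=\frac{n(p+q)}{2}\le d$ and $\kappa=\frac{p-q}{2p}\in(0,\frac12)$, and note that $\kappa$ depends only on $B_0$. The matrix $P=\E A+pI_n$ satisfies
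\begin{equation}
\label{EqnP}
P=\frac{\sigma}{n}J_n+\kappa d\,uu^T,\qquad P^2=\frac{\sigma^2}{n}J_n+\kappa^2d^2uu^T,\qquad \|P\|_2\le d.
\end{equation}

\begin{definition}[Worst-case misclassification error]
With $\pi$ ranging over the two permutations of $\{1,2\}$, let
\begin{equation*}
\loss(\thetahat,\theta)=\min_{\pi}\max_{j\in\{1,2\}}\frac{2}{|C_j|}\left|\{i\in C_j:\pi(\thetahat_i)\ne j\}\right|\in[0,2].
\end{equation*}
\end{definition}

\subsection{Differential privacy}

\begin{definition}
Two graphs on the same $n$ nodes are node adjacent if there is a node incident to every edge on which they differ. An algorithm $\mathcal A$ is $(\epsilon,0)$-node DP if $\mprob(\mathcal A(A)\in S)\le e^\epsilon\,\mprob(\mathcal A(A')\in S)$ for all node-adjacent $A,A'$ and all measurable $S$.
\end{definition}

\section{Private PCA with a linear programming score}
\label{SecPPCA}

\subsection{The extended score}

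Fix $D>0$. For an adjacency matrix $A$ and a unit vector $v$, the score of \cite{MDFL} is
\begin{equation*}
\shat_A(v)=\max_{C\in\mathcal C_A}\left(v^TCv+\one^TC\one\right),\qquad
\mathcal C_A=\left\{C=C^T:\ 0\le C_{ij}\le(A^2)_{ij}\ \forall i,j,\ \ \|C\|_\infty\le D^2\right\}.
\end{equation*}
The set $\mathcal C_A$ is compact, contains $0$, and does not depend on $v$.

\begin{lemma}
\label{LemLP}
Let $m_A=\max_{C\in\mathcal C_A}\one^TC\one$. For every unit vector $v$:
\begin{enumerate}
\item[(a)] $|\shat_A(v)-m_A|\le D^2$;
\item[(b)] if $\|A\|_\infty\le D$, then $\shat_A(v)=v^TA^2v+\one^TA^2\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $C\in\mathcal C_A$ is symmetric, so $|v^TCv|\le\|C\|_2\le\|C\|_\infty\le D^2$. This gives (a). In case (b), we have $\|A^2\|_\infty\le D^2$, so $A^2\in\mathcal C_A$. It is a maximizer because the objective $\sum_{i,j}C_{ij}(1+v_iv_j)$ is nondecreasing in each entry of $C$.
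\end{proof}

\subsection{Algorithm details}

Algorithm~\ref{AlgPLE} is the estimator $\mathcal A_{PLE}^{(\epsilon)}$ of \cite[Appendix B.1]{MDFL}. A membership matrix is a matrix in $\{0,1\}^{n\times2}$ with a single $1$ in each row. Step 3 is well defined almost surely, since $\hat v$ has a density.

\begin{algorithm}[h!]
\caption{Two-community private PCA, from \cite{MDFL}}
\label{AlgPLE}
\begin{algorithmic}[1]
\Require adjacency matrix $A$, parameters $\epsilon,D>0$, approximation error $\gamma\ge0$
\State Draw $L\sim\mathrm{Lap}(2/\epsilon)$. Set $Y=\frac1n\one^TA\one+L$ and $\sigmahat=[Y]_0^n$.
\State With $\beta=\frac{\epsilon}{6D^2}$, draw $\hat v$ from the $\mu$-density proportional to $\exp\left(\beta\big(\shat_A(v)-\frac{\sigmahat^2}{n}v^TJ_nv\big)\right)$.
\State Let $\hat u$ be the unit vector in the direction of $(I_n-J_n/n)\hat v$, and let $\widehat U=[\one/\sqrt n,\ \hat u]$.
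\State Find a membership matrix $\widehat\Theta$ and $\widehat X\in\real^{2\times2}$ that minimize $\|\widehat\Theta\widehat X-\widehat U\|_F^2$ up to a factor $1+\gamma$.
\State Return the labeling $\thetahat$ encoded by $\widehat\Theta$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy analysis}
\label{SecPrivacy}

Rewiring one node changes $\frac1n\one^TA\one$ by at most $2$, so it changes the density of $Y$ by a factor of at most $e^\epsilon$. Now fix the value of $Y$, and let $\nu$ be the probability measure with $\mu$-density proportional to $\exp(-\beta\sigmahat^2v^TJ_nv/n)$. This measure is determined by $Y$ alone. The conditional density of $\hat v$ with respect to $\nu$ is
\begin{equation}
\label{EqnFlat}
\frac{e^{\beta(\shat_A(v)-m_A)}}{\int e^{\beta(\shat_A-m_A)}\,d\nu}\in\left[e^{-\epsilon/3},e^{\epsilon/3}\right],
\end{equation}
because Lemma~\ref{LemLP}(a) puts both the numerator and the denominator in $[e^{-\epsilon/6},e^{\epsilon/6}]$. Changing the graph therefore changes this density by a factor of at most $e^{2\epsilon/3}$. Hence $(Y,\hat v)$ is $(5\epsilon/3,0)$-node DP. So is $\thetahat$, which is computed from $\hat v$ without further access to $A$.

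\begin{remark}
\label{RemGap}
The privacy proof in \cite[Appendix C.2]{MDFL} asserts that $|\shat_A(v)-\shat_{A'}(v)|\le3D^2$ for node-adjacent graphs, on the grounds that a matrix in $\mathcal C_A$ lands in $\mathcal C_{A'}$ once one row and column are set to zero. However, rewiring a node also affects $(A^2)_{ij}$ for pairs $i,j$ of its neighbors. For example, let $A$ be the star on $n>4$ nodes, let $A'$ be the empty graph, and let $\sqrt n\le D\le n/2$. Every row of $A^2$ sums to $n-1$, so $A^2\in\mathcal C_A$ and $\shat_A(v)\ge n(n-1)>3D^2$, while $\shat_{A'}(v)=0$. The privacy claim itself is correct: the excess lies in the constant $m_A$, which cancels in \eqref{EqnFlat}.
\end{remark}

\subsection{Utility analysis}

We can now state the main theorem of \cite{MDFL}, with the sharper bound that our argument gives. Its privacy part was established above, and its utility part is proved in Appendix~\ref{AppMain}.

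\begin{theorem}
\label{ThmMain}
Algorithm~\ref{AlgPLE} satisfies $(2\epsilon,0)$-node DP for all $\epsilon,D>0$. Suppose further that $A\sim SBM(n,2,B,\theta)$ under Assumption~\ref{AssSBM}, that $\gamma\asymp1$, and that
\begin{equation*}
d>\sqrt n\log^2n,\qquad D\ge3d,\qquad \epsilon>D^2\log n.
\end{equation*}
Then, with probability $1-O(1/n)$,
\begin{equation}
\label{EqnMain}
\loss(\thetahat,\theta)\precsim\frac1{\sqrt d}+\frac{n\log n}{d^2}\cdot\frac{D^2}{\epsilon}\le\frac1{\sqrt d}+\frac{D^2}{\epsilon\log^3n}.
\end{equation}
In particular, $\loss(\thetahat,\theta)\precsim\frac1{\sqrt d}+\frac{D^2}{\epsilon}$, and $\loss(\thetahat,\theta)<\frac1{\log n}$ for large $n$.
\end{theorem}

\begin{remark}
The last sentence of Theorem~\ref{ThmMain} is the utility guarantee of \cite[Theorem 1]{MDFL}. That theorem also assumes $D\le n$ and $\epsilon<nD^2$, which we do not need.
\end{remark}

\section{Discussion}
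\label{SecDiscussion}

We have shown that the guarantee for node-private PCA follows from the bounded range of the score and a direct comparison with the true community vector. Since the algorithm is unchanged, our argument has no bearing on the cost of sampling, which is discussed in \cite[Section 4.2.2]{MDFL}. We have also not revisited the separate results of that paper on smooth projections and lower bounds.

Inequality~\eqref{EqnFlat} holds for every graph, so given $\sigmahat$, the sampling step protects against replacing the \emph{entire} graph. This is far more than node privacy requires, and it helps to explain why the algorithm uses such a large $\epsilon$. It would be interesting to know whether the guarantees at $\epsilon\asymp\log n$ in \cite{KloZad26, MKLZ} admit an equally short proof.

\appendix

\section{Proofs for Section~\ref{SecPPCA}}
\label{AppProofs}

For a unit vector $v$, let $\rho(v)=\sqrt{1-(u^Tv)^2}$. This is the sine of the angle between $u$ and $v$, and also the distance from $u$ to the line spanned by $v$.

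\subsection{Proof of Theorem~\ref{ThmMain}}
\label{AppMain}

By Section~\ref{SecPrivacy}, only the utility claim remains. We use three lemmas, which concern the input, the sampling step, and the clustering step. They are proved in Appendix~\ref{AppLemmas}.

\begin{lemma}
\label{LemInput}
Let $R=A^2-\frac{\sigmahat^2}{n}J_n-\kappa^2d^2uu^T$. In the setting of Theorem~\ref{ThmMain}, with probability $1-O(1/n)$, we have $\|A\|_\infty\le3d$ and $\|R\|_2\le12d^{7/4}$.
\end{lemma}

\begin{lemma}
\label{LemSample}
Let $\beta,\lambda,r>0$, and let $M=\lambda uu^T+R$, where $R$ is a fixed symmetric matrix with $2\|R\|_2\le\lambda r$. If $\hat v$ has $\mu$-density proportional to $\exp(\beta v^TMv)$, then
\begin{equation*}
\mprob\left(\rho(\hat v)>3r\right)\le(2/r)^n\exp(-4\beta\lambda r^2).
\end{equation*}
\end{lemma}

\begin{lemma}
\label{LemRound}
The output of Algorithm~\ref{AlgPLE} satisfies $\loss(\thetahat,\theta)\le16(2+\gamma)\rho(\hat v)^2$.
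\end{lemma}

Condition on a value of $(A,\sigmahat)$ in the event of Lemma~\ref{LemInput}. Since $D\ge3d$, Lemma~\ref{LemLP}(b) shows that $\hat v$ has the density in Lemma~\ref{LemSample}, with $\lambda=\kappa^2d^2$. Define $r>0$ by
\begin{equation*}
r^2=\left(\frac{24d^{7/4}}{\lambda}\right)^2+\frac{n\log n}{2\beta\lambda}=\frac{576}{\kappa^4\sqrt d}+\frac{3nD^2\log n}{\kappa^2d^2\epsilon}.
\end{equation*}
The first term ensures that $2\|R\|_2\le\lambda r$, and also that $r\ge2/n$, as $d\le n$. The second ensures that $4\beta\lambda r^2\ge2n\log n$. By Lemma~\ref{LemSample}, we have $\rho(\hat v)\le3r$ except with conditional probability at most $n^n\cdot n^{-2n}$. Lemma~\ref{LemRound} then gives $\loss(\thetahat,\theta)\le144(2+\gamma)r^2$, which is the first inequality in \eqref{EqnMain}. The second follows from $d^2>n\log^4n$. Finally, the right side of \eqref{EqnMain} is at most $n^{-1/4}+\log^{-4}n=o(1/\log n)$. \qed

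\subsection{Proofs of supporting lemmas for Theorem~\ref{ThmMain}}
\label{AppLemmas}

\subsubsection{Proof of Lemma~\ref{LemInput}}

Each degree $d_i$ satisfies $\E e^{d_i}\le(1+(e-1)p)^n\le e^{2d}$. By Markov's inequality and a union bound, $\mprob(\|A\|_\infty>3d)\le ne^{-d}\le1/n$. Also, $\mprob(|L|>1)=e^{-\epsilon/2}\le1/n$.

Let $W=A-\E A$. Its diagonal is zero, and its entries above the diagonal are independent and centered, with $\E|W_{ij}|^m\le\E W_{ij}^2\le p$ for $m\ge2$. Expand $\E\Tr(W^{16})$ as a sum over closed walks of length $16$. A walk contributes only if it uses each of its edges at least twice. It then has $j\le8$ distinct edges, visits at most $j+1$ nodes, and contributes at most $p^j$. There are at most $n^{j+1}9^{16}$ such walks, since each is specified by a list of $j+1$ nodes and a choice from that list at every step. Hence
\begin{equation*}
\mprob\left(\|W\|_2>d^{3/4}\right)\le\frac{\E\Tr(W^{16})}{d^{12}}\le\frac{9^{16}\,n\sum_{j=1}^8d^j}{d^{12}}\precsim\frac{n}{d^4}\le\frac1n.
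\end{equation*}

Suppose none of these three events occurs, and let $\Delta=2d^{3/4}$, so that $d^{3/4}+2\le\Delta\le d$ for large $n$. Then $\|A-P\|_2\le d^{3/4}+1\le\Delta$. Since $\sigma=\frac1n\one^TP\one$ lies in $[0,n]$, we also have
\begin{equation*}
|\sigmahat-\sigma|\le|Y-\sigma|\le\|A-P\|_2+|L|\le\Delta.
\end{equation*}
In particular, $\|A\|_2\le2d$ and $\sigmahat\le2d$. By \eqref{EqnP},
\begin{equation*}
R=A(A-P)+(A-P)P-(\sigmahat+\sigma)(\sigmahat-\sigma)\frac{J_n}{n},
\end{equation*}
so $\|R\|_2\le2d\Delta+d\Delta+3d\Delta=12d^{7/4}$. \qed

\subsubsection{Proof of Lemma~\ref{LemSample}}

As $\rho\le1$, we may assume $r\le1$. The density of $\hat v$ is proportional to $e^{-\beta H(v)}$, where
\begin{equation*}
H(v)=u^TMu-v^TMv=\lambda\rho(v)^2+(u-v)^TR(u+v).
\end{equation*}
Since $\|u-v\|_2\|u+v\|_2=2\rho(v)$, the last term is at most $\lambda r\rho(v)$ in absolute value. Thus $H\le2\lambda r^2$ on $\{\rho\le r\}$, and $H\ge6\lambda r^2$ on $\{\rho>3r\}$. It follows that
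\begin{equation*}
\mprob(\rho(\hat v)>3r)\le\frac{\int_{\rho>3r}e^{-\beta H}\,d\mu}{\int_{\rho\le r}e^{-\beta H}\,d\mu}\le\frac{e^{-4\beta\lambda r^2}}{\mu(\rho\le r)}.
\end{equation*}
To bound the denominator, let $Z$ be uniform in the ball of radius $2$ about the origin, so that $Z/\|Z\|_2\sim\mu$. With probability $(r/2)^n$, we have $\|Z-u\|_2\le r$, and then the line spanned by $Z$ passes within distance $r$ of $u$. Hence $\mu(\rho\le r)\ge(r/2)^n$. \qed

\subsubsection{Proof of Lemma~\ref{LemRound}}

Exchanging the names of the communities if necessary, assume $u^T\hat v\ge0$. Projecting $\hat v$ onto $\one^\perp$ preserves its inner product with $u$ and does not increase its length. So $u^T\hat u\ge u^T\hat v\ge(u^T\hat v)^2$, which gives $\|\hat u-u\|_2^2\le2\rho(\hat v)^2$.

Let $w$ be the second column of $\widehat\Theta\widehat X$. The matrix $[\one/\sqrt n,\ u]$ has two distinct rows, so it is a candidate for $\widehat\Theta\widehat X$ in step 4, with cost $\|\hat u-u\|_2^2$. Therefore $\|w-\hat u\|_2^2\le(1+\gamma)\|\hat u-u\|_2^2$, and
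\begin{equation*}
\|w-u\|_2^2\le2\|w-\hat u\|_2^2+2\|\hat u-u\|_2^2\le4(2+\gamma)\rho(\hat v)^2.
\end{equation*}
Let $N$ be the number of nodes with $w_iu_i\le0$. Each of them has $(w_i-u_i)^2\ge1/n$, so $N/n\le\|w-u\|_2^2$. It thus suffices to show that $\loss(\thetahat,\theta)\le4N/n$.

This is immediate if $N\ge n/2$, since $\loss\le2$. If $N<n/2$, each community contains a node with $w_iu_i>0$, so $w$ takes both a positive and a negative value. As $w_i$ depends only on $\thetahat_i$, the two estimated communities are $\{i:w_i>0\}$ and $\{i:w_i<0\}$. Matching them with $C_1$ and $C_2$, respectively, misclassifies exactly $N$ nodes, so $\loss(\thetahat,\theta)\le2N/(n/2)$. \qed

\begin{thebibliography}{99}

\bibitem{BorEtal15}
C.~Borgs, J.~T. Chayes, and A.~Smith.
Private graphon estimation for sparse graphs.
In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{ChaEtal13}
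K.~Chaudhuri, A.~D. Sarwate, and K.~Sinha.
A near-optimal algorithm for differentially-private principal components.
\emph{Journal of Machine Learning Research}, 14, 2013. arXiv:1207.2812.

\bibitem{DonEtal20}
J.~Dong, D.~Durfee, and R.~Rogers.
Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity.
arXiv:1909.13830, 2019.

\bibitem{FurKom81}
Z.~F\"{u}redi and J.~Koml\'{o}s.
The eigenvalues of random symmetric matrices.
\emph{Combinatorica}, 1(3):233--241, 1981.

\bibitem{KasEtal13}
S.~P. Kasiviswanathan, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
Analyzing graphs with node differential privacy.
In \emph{Theory of Cryptography Conference}, 2013.

\bibitem{KloZad26}
O.~Klopp and I.~Zadik.
Node-private community detection in stochastic block models.
arXiv:2604.09078, 2026.

\bibitem{LeiRin15}
J.~Lei and A.~Rinaldo.
Consistency of spectral clustering in stochastic block models.
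\emph{Annals of Statistics}, 43(1):215--237, 2015.

\bibitem{MDFL}
L.~Marchis, E.~D'souza, T.~Fl\'{i}dr, and P.-L. Loh.
Node-private community estimation in stochastic block models: Tractable algorithms and lower bounds.
arXiv:2605.15943, 2026.

\bibitem{MKLZ}
L.~Marchis, O.~Klopp, P.-L. Loh, and I.~Zadik.
Near-optimal node-private community estimation in polynomial-time.
arXiv:2607.09441, 2026.

\bibitem{McSTal07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2007.

\bibitem{VuLei13}
V.~Q. Vu and J.~Lei.
Minimax sparse principal subspace estimation in high dimensions.
\emph{Annals of Statistics}, 41(6):2905--2947, 2013.

\bibitem{Wig55}
E.~P. Wigner.
Characteristic vectors of bordered matrices with infinite dimensions.
\emph{Annals of Mathematics}, 62(3):548--564, 1955.

\end{thebibliography}

\end{document}
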